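\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\Lsp}{L_{\mathrm{sp}}}
\newcommand{\Lalg}{L_{\mathrm{alg}}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp limits on the stability of spectral inverses of the ADRT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectral pseudo-inverse SPIFE inverts the approximate discrete Radon
transform (ADRT) of an $N\times N$ image, $N=2^n$, one level at a time. We show
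that its norm has exact order $(N/\pi)^{n-1}$, which asymptotically exceeds that
of the algebraic single-quadrant inverse. We then determine how far the approach
can be improved. Among linear inverses whose four quadrant weights are
convolution-like over $2^k\times2^k$ cells, the least norm is
$2^{(n-k)^2/2+\cO(n\log n)}$. So for cells of fixed size the exponent $n^2$ of
SPIFE can be halved, and no more. Moreover, no modification of SPIFE of rank
$o(N^2)$ has both polynomial norm and relative reconstruction error at most
$1/2$.
\end{abstract}

\maketitle

\section{Introduction}

Recovering a function from its integrals over lines is a mildly ill-posed problem
when all directions are measured, and a severely ill-posed one when a range of
directions is missing \cite{Natterer}. The approximate discrete Radon transform
(ADRT) \cite{Brady,GD,Press} replaces the integrals by sums over recursively
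defined digital lines. For an $N\times N$ image with $N=2^n$, it is computed in
$n$ levels, separately for four quadrants of directions. We write $R$ for the full
transform and $R_q$ for its quadrants. All logarithms have base two.

One quadrant already determines the image. The algebraic inverse $\Lalg$ of Rim
\cite{Rim20} recovers it in $\cO(N^2\log N)$ operations, but such formulas are
very sensitive to noise \cite{Press,OG,LRR}. Li, Otness, Ren and Rim \cite{LORR}
found a spectral decomposition of every level and assembled from it a left inverse
of $R$, called SPIFE and denoted here by $\Lsp$. It undoes the levels $n,\dots,2$
in each quadrant by their pseudo-inverses, and merges the quadrants using sine
transforms over $2\times2$ cells. Because it uses all directions, these authors
expected its stability to be asymptotically that of the full-angle problem. They
observed a loss of digits on large images and asked for a way to prevent it.

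In this work, we determine how stable an inverse of this kind can be. We first
show that
\begin{equation}\label{eq:intro1}
  \|\Lsp\|\asymp (N/\pi)^{n-1},
  \qquad
  \|\Lsp\|\ge N^{\log\log N-\cO(1)}\,\|\Lalg\|.
\end{equation}
Thus SPIFE eventually amplifies noise more than the single-quadrant formula does.

Our main results concern a class of possible replacements. A linear reconstruction
$L$ consists of four blocks $L_q$, one for each quadrant, and we call
\begin{equation}\label{eq:weights}
  W_q:=L_qR_q
\end{equation}
its \emph{quadrant weights}. They sum to $LR$. We call a weight \emph{spectral of
depth $k$} if, away from the boundary, it commutes with second differences of step
$2^k$ (Def.~\ref{def:spectral}). This includes the matrices that are block
diagonalized by Fourier, sine or cosine transforms over $2^k\times 2^k$ cells. The
weights of SPIFE have depth $1$. Among all $L$ with spectral weights of depth
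$k\le n-3$ and $\|LR-\Id\|\le\frac12$, we prove that
\begin{equation}\label{eq:intro2}
  \min\log\|L\|=\tfrac12(n-k)^2+\cO(n\log n).
\end{equation}
Nothing is assumed about how the individual quadrants are inverted, or about the
cost of doing so. For fixed $k$, the leading term $n^2/2$ is attained by an exact
inverse of cost $\cO(N^2\log N)$.

One might hope to escape \eqref{eq:intro2} by deflating unstable modes, or by
solving separately for the low frequencies. We therefore also allow the
commutators to have rank up to $r$. For fixed $k$, large $n$ and
$1\le r\le N^2/n^4$, we obtain
\begin{equation}\label{eq:intro3}
  \min\log\|L\|\asymp n\log (N^2/r).
\end{equation}
The same argument shows that any $L$ with $\|LR-\Id\|\le\frac12$ and
$\|L\|\le N^{\cO(1)}$ differs from SPIFE by a matrix of rank $\Omega(N^2)$.

The closest earlier work, besides \cite{LORR}, is that of Rim \cite{Rim26}. He
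writes each quadrant as a product of butterflies in the height frequency and
studies the pole of its inverse at frequency zero, which reflects the polynomial
growth found in \cite{LRR}. He also merges the four algebraic inverses with
Fourier cone weights, finds numerically that the result is unstable for $N\le32$,
and attributes this to aliasing \cite[Sec.~4.1]{Rim26}. Our lower bound proves
this instability, with its rate, for all spectral weights and all single-quadrant
inverses. The pole alone does not suffice for this purpose, since the weights
could conceivably annihilate the unstable directions. To our knowledge, the only
previous estimate for SPIFE is the upper bound by the product of the norms of its
factors \cite[Sec.~6]{LORR}.

Our lower bounds concern the classes just described. The oblique inverses of
\cite{Rim26} use weights built from the Gram matrices of entire quadrants and are
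stable in experiments, and we prove no lower bound for them. Nor do we decide
whether $\|R^\dagger\|$ is polynomial in $N$.

\section{Notations, preliminaries, and outline}

\subsection{Notation and preliminaries}

Let $[m]:=\{0,\dots,m-1\}$. We write $\|\cdot\|$ for the Euclidean and operator
norms, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the Moore--Penrose
inverse. The positive constants $c,C$ and those implied by $\cO$ are absolute.
Real matrices are applied freely to complex vectors.

For $x\in\ell^1(\ZZ^2)$, the sums at level $m$, section $\ell\in\ZZ$, slope
$t\in[2^m]$ and height $h\in\ZZ$ are defined by $f_{0,\ell,0}(h):=x(h,\ell)$ and
\begin{equation}\label{eq:rec}
  f_{m+1,\ell,2t+\epsilon}(h)
  :=f_{m,2\ell,t}(h)+f_{m,2\ell+1,t}(h+t+\epsilon),
  \qquad \epsilon\in\{0,1\}.
\end{equation}
Let $j_l$ be the binary digits of $j$ and $t_l:=\lfloor 2^{l-m}t\rfloor$. Unwinding
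the recursion gives the known formula \cite{LRR}, \cite[Lem.~2.1]{Rim26}
\begin{equation}\label{eq:line}
  f_{m,\ell,t}(h)=\sum_{j\in[2^m]}x\bigl(h+d_m(t,j),2^m\ell+j\bigr),
  \quad
  d_m(t,j):=\sum_{l\in[m]}j_lu_l,
\end{equation}
where $u_l:=t_{l+1}-t_l\in\{t_l,t_l+1\}$. In particular $0\le d_m(t,j)\le t$.

An \emph{image} is a function supported in $[N]^2$. Its level $m\le n$ consists of
the values with $\ell\in[2^{n-m}]$ and $-t\le h<N$. We denote by $S_m$ the map
\eqref{eq:rec} from such arrays at level $m-1$ to those at level $m$. With
$Q:=S_n\cdots S_1$, the ADRT $R$ stacks the four maps $R_q:=QT_q$, where
\begin{align*}
  T_{\rm I}x(i,j)&=x(j,N-1-i), & T_{\rm II}x(i,j)&=x(N-1-i,j),\\
  T_{\rm III}x(i,j)&=x(i,j), & T_{\rm IV}x(i,j)&=x(N-1-j,N-1-i).
\end{align*}
Since $\|S_m\|\le2$, we have $\|R\|\le2N$. An operator defined on images is applied
to a function on $\ZZ^2$ by first restricting the function to $[N]^2$.

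The following is a variant of the displacement rank of \cite{KKM} that ignores
boundary conditions.

\begin{definition}\label{def:spectral}
Let $0\le k\le n-3$ and $K:=2^k$. Let $P$ be multiplication by the indicator of
$[N/4,3N/4)^2$, and
\[
  D_1x(i,j):=x(i+K,j)+x(i-K,j),\quad D_2x(i,j):=x(i,j+K)+x(i,j-K).
\]
The \emph{displacement rank at depth $k$} of a linear map $W$ from images to images
is
\[
  \max_{\nu=1,2}\ \rank P(WD_\nu-D_\nu W)P.
\]
If it is zero, $W$ is \emph{spectral of depth $k$}. We denote by $\cA(k,r)$ the
least norm of a real matrix $L$ with $\|LR-\Id\|\le\frac12$ whose four weights
\eqref{eq:weights} have displacement rank at most $r$ at depth $k$.
\end{definition}

Discrete Fourier, sine and cosine bases are eigenvectors of second difference
matrices that differ only at the boundary \cite{Strang}. So if such a transform in
the cell index reduces $W$ to one $K^2\times K^2$ block per frequency, then $W$ is
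spectral of depth $k$. The same holds if $W$ is two-level block Toeplitz in the
cell index.

Suppose $L$ applies any left inverses of $S_n\cdots S_{k+1}$ to the quadrants,
followed by a merging matrix with blocks $B_q$. Then $W_q=B_qS_k\cdots S_1T_q$,
whichever left inverses were used. For example, merging by exact least squares
gives $W_q=(\sum_{q'}G_{q'})^{-1}G_q$, where the Gram matrices $G_q$ of
$S_k\cdots S_1T_q$ are two-level block Toeplitz. Their commutators with $D_\nu$,
compressed to $[N]^2$, have rank $\cO(KN)$. Hence these weights have displacement
rank $\cO(KN)$.

\subsection{Outline}

In Sec.~\ref{sec:spife} we compare the factors of SPIFE with a discrete integration
operator and prove \eqref{eq:intro1}. In Sec.~\ref{sec:upper} we derive an exact
Fourier slice identity and build inverses from it. Sec.~\ref{sec:lower} uses the
same identity to construct images that have very small data but that a structured
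weight cannot annihilate. The two bounds are combined in Sec.~\ref{sec:limits}.

\section{The norm of SPIFE}\label{sec:spife}

Let $S_{(1)}$ stack the four maps $S_1T_q$, and let the diagonal matrix $M$ retain
the sums of two pixels from a common $2\times2$ cell. The inverse of
\cite[Sec.~5]{LORR} is
\begin{equation}\label{eq:spife}
  \Lsp=B\,(\Id_4\otimes\Lambda),\qquad
  \Lambda:=S_2^\dagger\cdots S_n^\dagger,\qquad B:=(MS_{(1)})^\dagger M.
\end{equation}
Each of the six pairs in a cell is summed twice. So the Gram matrix of $MS_{(1)}$
is $4\Id_4+2\mathbf{1}\mathbf{1}^\top$ on each cell, with eigenvalues $4$ and $12$
(see also \cite{Rim26}). It follows that $\|B\|\le\frac12$, and that
\begin{equation}\label{eq:B}
  \|By\|\ge\tfrac1{12}\|S_{(1)}^\top y\|=\tfrac{\sqrt2}{12}\|y\|
\end{equation}
if $y$ is supported on slope $0$ of one quadrant. Each weight of $\Lsp$ acts on all
cells by one $4\times4$ matrix of norm at most $1$, so it is spectral of depth $1$.

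We extend vectors by zero to $\ZZ$. Let $J$ have entries $J(a,b):=1_{b<a}-a/N$ for
$a,b\in[N]$, and zero otherwise. It subtracts the mean over $[N]$ and then takes
cumulative sums. Put
\[
  \lambda:=\frac1{2\sin(\pi/N)},\qquad e_r(a):=e^{2\pi\iu ra/N}\,1_{[N]}(a).
\]

\begin{lemma}\label{lem:J}
For $\nu\ge1$ we have $\|J^\nu e_1\|=\sqrt2\lambda^\nu\|e_1\|$ and
$\|J^\nu\|_F\le3\lambda^\nu$.
\end{lemma}

\begin{proof}
We have $Je_0=0$, and summing a geometric series gives
$J^\nu e_r=(e^{2\pi\iu r/N}-1)^{-\nu}(e_r-e_0)$ for $0<r<N$. The $e_r$ are
orthogonal and have equal norms. This proves the first claim, and also
\[
  \|J^\nu\|_F^2\le2\lambda^{2\nu}\sum_{r=1}^{N-1}
  \frac{\sin^2(\pi/N)}{\sin^2(\pi r/N)}
  =2\lambda^{2\nu}\sin^2\Bigl(\frac\pi N\Bigr)\frac{N^2-1}3\le9\lambda^{2\nu}.
  \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:block}
The block of $S_m^\dagger$ that maps section $\ell$, slope $2t+\epsilon'$ to section
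$2\ell+\epsilon$, slope $t$ equals $(-1)^{\epsilon+\epsilon'}(J+E)$, where
$\|E\|_F\le C\sqrt{N(t+1)}$. All other blocks vanish.
\end{lemma}

\begin{proof}
The equations for different $(\ell,t)$ decouple. Let $u(a):=f_{m-1,2\ell,t}(a-t)$,
$v(a):=f_{m-1,2\ell+1,t}(a)$ and $g_{\epsilon'}(a):=f_{m,\ell,2t+\epsilon'}(a-t)$.
Then $u$ lives on $[0,N+t)$, $v$ lives on $[-t,N)$, and
\[
  g_0(a)=u(a)+v(a),\qquad g_1(a)=u(a)+v(a+1).
\]
Each $u(a)$ with $a\ge N$ and each $v(a)$ with $a<0$ occurs alone in two equations,
so its least squares value is an average of two data entries. The other $2N$
unknowns are mapped bijectively onto the hyperplane $\mu=0$, where
\[
  \mu:=\frac1{2N+1}\Bigl(\sum_{a=0}^{N-1}g_0(a)-\sum_{a=-1}^{N-1}g_1(a)\Bigr).
\]
The projection onto this hyperplane replaces $(g_0,g_1)$ by $(g_0-\mu,g_1+\mu)$.
Solving from $a=-1$ upward, we get for $a\in[N]$
\[
  v(a)=g_1(-1)+(2a+1)\mu-\sum_{b\in[a]}(g_0-g_1)(b),\qquad u(a)=g_0(a)-\mu-v(a).
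\]
If $\bar g$ is the mean of $g_0-g_1$ over $[N]$, the first formula reads
\[
  v(a)=-J(g_0-g_1)(a)+\frac{N-a}{2N+1}\bigl(2g_1(-1)+\bar g\bigr).
\]
So $u$ and $-v$ both equal $J(g_0-g_1)$, up to a matrix with at most $2N$ rows,
each of norm $\cO(1)$. It remains to undo the shifts by $t$. Every row and column
of $J$ has entries in $[-1,1]$ and total variation at most $2$, so a shift by $t$
changes it by at most $2\sqrt t$ in norm. Hence shifting either index changes $J$
by at most $2\sqrt{Nt}$ in Frobenius norm.
\end{proof}

\begin{theorem}[Norm of SPIFE]\label{thm:spife}
For all $n\ge2$,
\[
  c\,(N/\pi)^{n-1}\le\|\Lsp\|\le\|\Lsp\|_F\le C\,(N/\pi)^{n-1}.
\]
\end{theorem}

\begin{proof}
The map $\Lambda$ sends slope $s\in[N]$ to slope $\lfloor2s/N\rfloor$ of every
section $\ell\in[N/2]$. By Lem.~\ref{lem:block}, the corresponding block is
$\pm(J+E_2)\cdots(J+E_n)$, where $E_m$ belongs to $t=\lfloor2^{m-1-n}s\rfloor$.
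Therefore
\[
  \sum_m\frac{\|E_m\|_F}\lambda\le C\eta_s,\qquad
  \eta_s:=\frac{\sqrt s+n}{\sqrt N}\le C.
\]
Expanding the product and applying Lem.~\ref{lem:J} to each run of factors $J$, we
obtain
\begin{equation}\label{eq:product}
  \Bigl\|\prod_m(J+E_m)-J^{n-1}\Bigr\|_F
  \le3\lambda^{n-1}\Bigl(\prod_m\Bigl(1+\frac{3\|E_m\|_F}{\lambda}\Bigr)-1\Bigr)
  \le C\eta_s\lambda^{n-1}.
\end{equation}
There are $N^2/2$ blocks, so $\|\Lsp\|_F\le CN\lambda^{n-1}$.

For $s<N/2$ the sign of the block is $(-1)^{|\ell|+|s|}$, where $|\cdot|$ counts
binary ones. Fix a small $\eta<1/2$ that is a power of two, and let $n$ be large.
Let the data $b$ equal $(-1)^{|s|}e_1$ on the slopes $s\in[\eta N]$ of one quadrant,
and zero elsewhere. By \eqref{eq:product} and Lem.~\ref{lem:J}, each of the $N/2$
sections at level $1$ receives a vector of norm at least
$\eta N\lambda^{n-1}\|e_1\|$ on slope $0$, and nothing on slope $1$. Since
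$\|b\|=\sqrt{\eta N}\|e_1\|$, \eqref{eq:B} gives $\|\Lsp\|\ge cN\lambda^{n-1}$.
Finally, $N\lambda^{n-1}\asymp(N/\pi)^{n-1}$, and the finitely many remaining $n$
affect only the constants.
\end{proof}

Let $g_0,g_1$ now denote the unshifted data at slopes $2t,2t+1$ of a section. The
inverse $\Lalg$ of \cite{Rim20} recovers the left and right halves of the section
at height $h$ as
\[
  \sum_{h'\le h}g_0(h')-\sum_{h'<h}g_1(h')
  \qquad\text{and}\qquad
  \sum_{h'<h-t}(g_1-g_0)(h').
\]

\begin{corollary}\label{cor:alg}
We have $\|\Lsp\|\ge C^{-n}\,n!\,\|\Lalg\|$.
\end{corollary}

\begin{proof}
Each step reads two vectors at heights at most $h$, and all heights involved lie in
$(-N,N)$. So a pixel is a signed sum of at most $2^n\binom{2N+n}{n}$ data entries,
counted with repetition. Hence $\|\Lalg\|\le N^2(3N)^n/n!$, and
Thm.~\ref{thm:spife} applies.
\end{proof}

This comparison is asymptotic, and does not conflict with the better performance
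of SPIFE on small images in \cite{LORR}. Since the two norms in
Thm.~\ref{thm:spife} are comparable, white noise of unit variance also produces an
error whose root mean square norm has order $(N/\pi)^{n-1}$. This quantity is about
$2\cdot10^{13}$ for $n=8$ and $5\cdot10^{17}$ for $n=9$, which is consistent with
the limit $N\le2^8$ reported there for double precision.

\section{Inverses from a Fourier slice identity}\label{sec:upper}

Let $z:=e^{\iu\theta}$, and define
\[
  \hat f_{m,\ell,t}(\theta):=\sum_hf_{m,\ell,t}(h)z^{-h},\qquad
  F_{m,t}[x](\theta,\beta):=\sum_\ell\hat f_{m,\ell,t}(\theta)e^{\iu2^m\ell\beta}.
\]
We take $\hat x:=F_{0,0}[x]$ as the Fourier transform of $x$. As in
\cite[Lem.~3.1]{Rim26}, the recursion \eqref{eq:rec} becomes
\begin{equation}\label{eq:butterfly}
  \hat f_{m+1,\ell,2t+\epsilon}
  =\hat f_{m,2\ell,t}+z^{t+\epsilon}\hat f_{m,2\ell+1,t}.
\end{equation}

\begin{lemma}[Slice identity]\label{lem:slice}
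For $z\ne1$ and $\zeta:=e^{\iu(2^m\beta-t\theta)}$,
\begin{equation}\label{eq:slice}
  F_{m,t}=\frac{z-\zeta}{z-1}\,F_{m+1,2t}+\frac{\zeta-1}{z-1}\,F_{m+1,2t+1}.
\end{equation}
Moreover, any $2^m$ smooth functions that have periods $2\pi$ in $\theta$ and
$2\pi/2^m$ in $\beta$, and vanish near $z=1$, are the functions $F_{m,t}[x]$ of a
unique $x\in\ell^1(\ZZ^2)$.
\end{lemma}

\begin{proof}
Split $F_{m,t}=F'+F''$ into the contributions of even and odd $\ell$. By
\eqref{eq:butterfly}, $F_{m+1,2t+\epsilon}=F'+z^\epsilon\zeta^{-1}F''$, which gives
\eqref{eq:slice}. The $2\times2$ systems \eqref{eq:butterfly} have determinant
$z^t(z-1)$. Solving them level by level therefore preserves smoothness, and
produces a summable $x$. It is unique by \eqref{eq:slice} and the continuity of
$\hat x$.
\end{proof}

For an image, $F_{n,s}=\hat f_{n,0,s}$ is the transform of the data at slope $s$.
So iterating \eqref{eq:slice} expresses any $F_{k,t}(\theta,\beta)$ in terms of the
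data. For $0<|\theta|\le\pi$, both coefficients in \eqref{eq:slice} have modulus at
most $\pi/|\theta|$.

More is true if $2^k\beta/\theta\in[t,t+1]$. A slope $t'$ at level $k+l$ that
descends from $t$ then satisfies
$|2^{k+l}\beta-(t'+\epsilon)\theta|\le2^l|\theta|$ for $\epsilon=0,1$, so both
coefficients have modulus at most $\pi2^{l-1}$. In these two cases, the moduli of
the coefficients of the iterated identity sum to at most
\begin{equation}\label{eq:cost}
  (2\pi/|\theta|)^n\qquad\text{and}\qquad2^{(n-k)^2/2+\cO(n)},
\end{equation}
respectively.

\begin{theorem}[Structured left inverses]\label{thm:upper}
Let $0\le k\le n$ and $0<\theta_*\le1/(5n^2)$. There is a real $L$ with $LR=\Id$ and
\[
  \log\|L\|\le\max\bigl\{\tfrac12(n-k)^2,\ n\log(1/\theta_*)\bigr\}+\cO(n).
\]
Its weights have displacement rank at most $8(\theta_*N)^2$ at every depth, and are
spectral of depth $k$ if $k\le n-3$. For $k=0$ they are spectral of every depth,
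$\log\|L\|\le n^2/2+\cO(n)$, and $L$ can be applied in $\cO(N^2\log N)$ operations.
\end{theorem}

\begin{proof}
Let $\Gamma\subset(-\pi,\pi)^2$ consist of the points whose coordinates are odd
multiples of $\pi/N$, and put $\cF x:=\hat x|_\Gamma$. Then $\cF/N$ is unitary on
images. Up to unimodular factors, each $T_q$ acts on $\hat x$ by a signed
permutation of $(\theta,\beta)$. These four maps send $\sigma=\beta/\theta$ to
$-1/\sigma$, $-\sigma$, $\sigma$ and $1/\sigma$. So we can partition $\Gamma$ into
sets $\Gamma_q$ that $T_q$ moves into the cone $0<\sigma\le1$.

We define a functional $w_\omega$ for each $\omega=(\theta,\beta)\in\Gamma_{\rm III}$.
For the other quadrants the same definition is applied to $T_qx$, and the
unimodular factor is removed. If $|\theta|\ge\theta_*$, let
$w_\omega(x):=\hat x(\omega)$. Otherwise choose $t\in[2^k]$ with
$2^k\sigma\in[t,t+1]$, and let $w_\omega(x):=F_{k,t}[x](\omega)$. In this case
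\eqref{eq:line} shows that $w_\omega(x)$ is the transform at $\omega$ of
$\psi(j)x(i,j)$, where
\[
  \psi(j)=\prod_{l\in[k]}\Bigl(1+\bigl(e^{\iu\theta(u_l-2^l\sigma)}-1\bigr)j_l\Bigr),
  \qquad |u_l-2^l\sigma|\le1.
\]

The digit $j_l$ has period $2^{l+1}$ and mean $1/2$. Its other nonzero Fourier
coefficients have odd index $r$ with $|r|\le2^l$ and modulus at most $1/(2|r|)$. So
the $\ell^1$ norm of its coefficients is at most $l+2$. This norm is
submultiplicative, so for $\psi-1$ it is at most $e^{2n^2\theta_*}-1<1/2$. Hence
\[
  (w_\omega(x))_{\omega\in\Gamma}=(\Id+E)\cF x,\qquad
  \|E\|_{\infty\to\infty}\le\tfrac12.
\]
The matrix $E$ has at most $(\theta_*N)^2$ nonzero rows, and couples only
frequencies that are congruent modulo $2\pi2^{-k}\ZZ^2$.

Let $L$ compute each $w_\omega$ from its own quadrant by \eqref{eq:slice}, and then
apply $\cF^{-1}(\Id+E)^{-1}$. (The last correction plays the part of the frame
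operator in \cite{Rim26}.) Then $LR=\Id$, and \eqref{eq:cost} gives the norm bound.
With $\Pi_q$ the coordinate projection onto $\Gamma_q$,
\[
  \cF W_q\cF^{-1}=(\Id+E)^{-1}\Pi_q(\Id+E)=\Pi_q+(\Id+E)^{-1}(\Pi_qE-E\Pi_q).
\]
The first expression shows that $W_q$ commutes with antiperiodic shifts by $2^k$,
so it is spectral of depth $k$. The second shows that $W_q$ differs from a Fourier
multiplier by rank at most $2(\theta_*N)^2$, so its displacement ranks are at most
$4(\theta_*N)^2$. Replacing $L$ by its real part at most doubles these ranks and
preserves the other properties.

If $k=0$, then $E=0$ and the second bound in \eqref{eq:cost} applies to every
$\omega$. To apply $L$, transform the data in $h$ by the FFT, solve
\eqref{eq:butterfly} through all levels for each of the $N$ values of $\theta$, and
transform in $j$. Then keep the entries in $\Gamma_q$ and apply $\cF^{-1}$. Each
step costs $\cO(N^2\log N)$.
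\end{proof}

\section{A lower bound for structured weights}\label{sec:lower}

The weights sum to nearly the identity, so one of them must retain a fair part of
any given wave packet $\chi$. For each quadrant we will add to $\chi$ a function $Y$
made of aliased frequencies, so that $\chi+Y$ has very small data. A structured
weight cannot carry $Y$ back to the frequency of $\chi$, and so $L$ must be large.

Throughout this section, $a$ is a large absolute integer and $n$ is sufficiently
large in terms of $a$. We fix integers $k\ge0$ and $p\ge1$ with
\begin{equation}\label{eq:param}
  m:=k+p\le n-4\log n,
\end{equation}
and put
\[
  K:=2^k,\qquad H:=2^{m+a},\qquad \delta:=4\pi/H,\qquad \varrho:=(N/16H)^2.
\]
Note that $K\delta=4\pi2^{-p-a}$. A quantity is \emph{negligible} if its modulus is
at most $2^{-n^3+\cO(n^2)}$.

\subsection{Wave packets}

We use a standard cutoff \cite[Sec.~1.4]{Hormander}. Let $\phi$ be the indicator of
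$[-\delta/2,\delta/2]$, convolved $n^3$ times with a fixed smooth even probability
density rescaled to $[-\delta/4n^3,\delta/4n^3]$. Then $\phi=1$ on
$[-\delta/4,\delta/4]$, its support lies in $(-\delta,\delta)$, and
$|\phi^{(\nu)}|\le(Cn^3/\delta)^\nu$ for $\nu\le n^3$.

A \emph{packet} is a function on $\ZZ^2$ whose Fourier transform is, modulo $2\pi$,
a finite sum of terms
\begin{equation}\label{eq:packet}
  \phi(\theta-\theta')\,\phi(\beta-\beta')\,A(\theta,\beta)\,
  e^{-\iu\theta y_1+\iu\beta y_2}.
\end{equation}
Here $y\in\ZZ^2$ satisfies $|y_1-N/2|,|y_2-N/2|\le N/8+1$, and $A$ is holomorphic on
the complex polydisc of radius $2\delta$ about the real \emph{center}
$(\theta',\beta')$. All polydiscs below have this radius. The packet has
\emph{size} at most $Z$ if the suprema of the functions $|A|$ sum to at most $Z$.
Its norm is then at most $Z$.

\begin{lemma}\label{lem:tail}
A packet $x$ of size at most $Z$ satisfies $\|x-Px\|_{\ell^1}\le2^{-n^3}Z$.
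\end{lemma}

\begin{proof}
Consider one term with $|A|\le1$. By Cauchy's estimate, its partial derivatives of
order $\nu\le n^3$ in one variable are at most $(n^3/\delta)^\nu$ on the support of
the cutoffs. A point outside $[N/4,3N/4)^2$ has distance $\rho\ge N/9$ from $y$ in
the maximum norm. Integrating by parts $n^3$ times bounds the value there by
$(Cn^3/\delta\rho)^{n^3}$. Since $\delta N\ge2^{-a}n^4$ by \eqref{eq:param}, this is
at most $(N/36\rho)^{n^3}$. There are $8\rho$ points at distance $\rho$, and
summation gives the claim.
\end{proof}

Let $\cV$ be spanned by the terms \eqref{eq:packet} with $A=1$, center
$2\pi2^{-p}(\frac13,\frac15)$, and $y\in H\ZZ^2\cap[3N/8,5N/8)^2$. The cutoffs equal
$1$ on a square of side $2\pi/H$, on which these exponentials are orthogonal. So a
combination with coefficients $c_y$ has norm at least $\|(c_y)\|/H$. Consequently
\[
  \dim\cV=(N/4H)^2=16\varrho,
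\]
and unit vectors in $\cV$ have size at most $N$.

In the next three lemmas we fix a quadrant $q$, and $\chi$ denotes a unit vector in
$T_q\cV$. It is a packet of size at most $N$ with the single center
\[
  (\theta_0,\beta_0)=2\pi2^{-p}(\pm1/\mu,\pm1/\mu'),\qquad\{\mu,\mu'\}=\{3,5\}.
\]
For $b\in[2^m]$ let $\omega_b:=(\theta_0,\beta_0+2\pi b/2^m)$, and let $I_b$ be the
real square of side $2\delta$ about $\omega_b$. These squares are disjoint modulo
$2\pi$.

\subsection{Hiding a packet by aliasing}

\begin{lemma}\label{lem:alias}
There is a packet $Y$ of size $2^{\cO(n^2)}$, depending linearly on $\chi$, with the
following properties. Its centers are points $\omega_b$ with $2^p\nmid b$. For
$X:=\chi+Y$, the function $F_{m,s}[X]$ vanishes unless $2^p\mid s$, and
\[
  |F_{m,s}[X]|\le2^{-p^2/2+\cO(n)}.
\]
\end{lemma}

\begin{proof}
For $t\in[K]$, formula \eqref{eq:line} expresses $F_{k,t}[\chi]$ through the
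translates of $\hat\chi$ by multiples of $2\pi/K$ in $\beta$. On $I_0$ only one
translate is nonzero, and there
\[
  F_{k,t}[\chi]=A_t\hat\chi,\qquad
  A_t:=\frac1K\sum_{j\in[K]}e^{\iu(\theta d_k(t,j)-\beta j)}.
\]
We have $|A_t|\le2$ on the polydisc about $\omega_0$. The product of the coefficients
of \eqref{eq:slice} along the slopes $t,2t,\dots,2^pt$ is
\[
  U_t:=\prod_{l\in[p]}\frac{z\,(1-e^{\iu\psi_l})}{z-1},\qquad
  \psi_l:=2^l(K\beta-t\theta)-\theta.
\]

We bound $U_t$ from below. At $\omega_0$ we have $\psi_l=\theta_0(2^l\tau-1)$, where
$\tau=\pm K\mu/\mu'-t$. Its distance from $2\pi\ZZ$ is $|\theta_0|\Delta$, where
$\Delta:=\dist(2^l\tau-1,\mu2^p\ZZ)$. Both $\tau$ and $2^l\tau$ have denominator
$\mu'$ in lowest terms. Hence
\[
  \Delta\ge\tfrac15,\qquad
  \Delta\ge2^l\dist(\tau,\mu2^{p-l}\ZZ)-1\ge\tfrac15\,2^l-1,
\]
and together these give $\Delta\ge2^l/30$. On the polydisc, $\psi_l$ moves by at most
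$6\cdot2^lK\delta$. So for large $a$ we have $|1-e^{\iu\psi_l}|\ge c2^{l-p}$ and
$|z-1|\asymp2^{-p}$ there, and
\[
  |U_t|\ge\prod_{l\in[p]}c2^l\ge2^{p^2/2-\cO(p)}.
\]

By Lem.~\ref{lem:slice}, we may define $X$ by prescribing its level $m$. Let
$F_{m,2^pt}[X]$ be the function that equals $A_t\hat\chi/U_t$ on $I_0$, has period
$2\pi/2^m$ in $\beta$, and vanishes outside the squares $I_b$. Let all other slopes
vanish. The stated bound on $F_{m,s}[X]$ follows.

By \eqref{eq:slice}, $F_{k,t}[X]=U_tF_{m,2^pt}[X]$, which equals $F_{k,t}[\chi]$ on
$I_0$. Both functions have period $2\pi/K$ in $\beta$, so they agree on every $I_b$
with $2^p\mid b$. This holds for all $t\in[K]$, so \eqref{eq:slice} gives
$\hat X=\hat\chi$ on these squares. Thus the transform of $Y:=X-\chi$ is the part of
$\hat X$ on the remaining squares.

Finally, the coefficients of \eqref{eq:slice} at levels below $m$ are holomorphic
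and bounded by $C2^p$ on the polydisc about each $\omega_b$. Hence $Y$ is a packet of
size $2^{\cO(n^2)}$.
\end{proof}

The next proof uses the series solution of a Sylvester equation with separated
spectra; see \cite{BR}.

\begin{lemma}\label{lem:separate}
Let $W=W'+E$, where $\|W'\|\le2^{2n^2}$, $W'$ has displacement rank $r$ at depth $k$,
and $rn^3+\rank E\le\varrho$. Then $\langle WY,\chi\rangle$ is negligible, provided
$\chi$ satisfies a fixed set of at most $\varrho$ homogeneous linear conditions.
\end{lemma}

\begin{proof}
The operator $D_2-2\cos K\beta_0$ is the Fourier multiplier with symbol
\[
  -4\sin\frac{K(\beta-\beta_0)}2\,\sin\frac{K(\beta+\beta_0)}2.
\]
At $\omega_b$ with $2^p\nmid b$, the two sines have moduli
\[
  \alpha_b=\Bigl|\sin\frac{\pi b}{2^p}\Bigr|\ge2\cdot2^{-p},\qquad
  \alpha_b'=\Bigl|\sin\frac{\pi(b\pm2K/\mu')}{2^p}\Bigr|\ge\frac25\cdot2^{-p}.
\]
On a polydisc each sine moves by at most $2K\delta$. So for large $a$ the symbol has
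modulus at least $\alpha_b\alpha_b'$ on the polydisc about $\omega_b$. Since
$|\sin K\beta_0|\le\alpha_b+\alpha_b'$, its modulus on the polydisc about $\omega_0$
is at most $16K\delta(\alpha_b+\alpha_b')\le\alpha_b\alpha_b'/2$, for every such $b$.

Let $D$ be $D_2-2\cos K\beta_0$ divided by $\min_b\alpha_b\alpha_b'$. It is
self-adjoint and $\|D\|\le5\cdot4^p$. The packets $\chi_\nu:=D^\nu\chi$ have size at
most $2^{-\nu}N$. The packets $Y_\nu:=D^{-\nu}Y$, defined by dividing by the symbol,
have size $2^{\cO(n^2)}$ uniformly in $\nu$. Telescoping gives
\[
  \langle W'Y,\chi\rangle=\langle W'Y_{n^3},\chi_{n^3}\rangle
  +\sum_{\nu\in[n^3]}\bigl\langle(W'D-DW')Y_{\nu+1},\chi_\nu\bigr\rangle.
\]
The first term is negligible. By Lem.~\ref{lem:tail}, replacing $W'D-DW'$ by
$P(W'D-DW')P$ changes the sum negligibly. The latter operator has rank $r$, so
$rn^3$ linear conditions make it annihilate $Y_1,\dots,Y_{n^3}$. A further
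$\rank E$ conditions give $EY=0$.
\end{proof}

It remains to pass from level $m$ to the data. We use Horn's inequality \cite{Horn}:
for square matrices $A,A'$ with singular values in decreasing order, and every $\nu$,
\[
  \prod_{i\le\nu}\sigma_i(AA')\le\prod_{i\le\nu}\sigma_i(A)\sigma_i(A').
\]
Put
\begin{equation}\label{eq:Psi}
  g:=k+a+12,\qquad\Psi:=\frac{p^2}2+\frac{p(n-m)}{2g}.
\end{equation}

\begin{lemma}\label{lem:data}
We have $\|QX\|\le2^{-\Psi+\cO(n)}$, provided $\chi$ satisfies a fixed set of at most
$2\varrho$ homogeneous linear conditions.
\end{lemma}

\begin{proof}
The data $QX$ are supported in $|h|<N$. By Parseval's identity, it suffices to bound
their transform in $h$ at the $2N$ frequencies $\theta\in\pi\ZZ/N$ modulo $2\pi$. By
Lem.~\ref{lem:tail}, this transform differs negligibly from the vector
$(\hat f_{n,0,s}(\theta))_s$ of the unrestricted function $X$. That vector vanishes
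unless $|\theta-\theta_0|\le\delta$. This leaves at most $9N/H$ frequencies, all with
$|\theta|\le2^{2-p}$.

At each of them the vector equals $\Sigma y$. Here $y$ lists the $d:=K2^{n-m}$ values
$\hat f_{m,\ell,2^pt}(\theta)$ with $\ell\in[2^{n-m}]$ and $t\in[K]$, and $\Sigma$ is
the product of the $n-m$ levels \eqref{eq:butterfly}, restricted to the descendants of
these slopes. Each restricted level is a $d\times d$ matrix of norm at most $2$. The
entries of $y$ are Fourier coefficients in $\beta$ of the $F_{m,2^pt}[X]$, so
$\|y\|\le2^{-p^2/2+\cO(n)}$. If $g>n-m$, this already proves the claim.

Otherwise, collect the levels into groups of $g$, with fewer than $g$ left over. Up to
permutations, each group is block diagonal with $d/2^g$ blocks of the form
\[
  \bigl(z^{d_g(s,j)}\bigr)_{s,j\in[2^g]}\,
  \operatorname{diag}\bigl(z^{t'j}\bigr)_{j\in[2^g]},
\]
where $t'$ is the incoming slope. The second factor is unitary. The first has norm at
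most $2^g$ and lies within $4^g|\theta|$ of the all-ones matrix. So all singular values
of a block but one are at most $4^g|\theta|$. With $\nu:=2d/2^g$, the largest $\nu$
singular values of a group therefore have product at most $(8^g|\theta|)^{\nu/2}$.
Horn's inequality yields
\[
  \sigma_\nu(\Sigma)\le N\,(8^g|\theta|)^{\lfloor(n-m)/g\rfloor/2}
  \le2^{-p(n-m)/(2g)+\cO(n)}.
\]
We require $y$ to be orthogonal to the first $\nu$ right singular vectors of $\Sigma$.
As $\nu=2^{-11}N/H$, the total number of conditions is at most
$9\cdot2^{-11}(N/H)^2<2\varrho$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:param} and $\|LR-\Id\|\le\frac12$. Suppose that each weight of $L$
\begin{itemize}
\item[(a)] has displacement rank at most $\varrho/n^3$ at depth $k$, or
\item[(b)] differs by rank at most $\varrho$ from an operator that is spectral of depth
$k$ and has norm at most $2^{n^2}$.
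\end{itemize}
Then $\log\|L\|\ge\Psi-\cO(n)$, with $\Psi$ as in \eqref{eq:Psi}.
\end{theorem}

\begin{proof}
Since $\Psi\le n^2$, we may assume $\|L\|\le2^{n^2}$. Each $T_q$ commutes with $P$ and
permutes $D_1,D_2$ by conjugation. So in either case the operator
$W:=T_qW_qT_q^{-1}=T_qL_qQ$ satisfies the hypothesis of Lem.~\ref{lem:separate}.

For $v\in\cV$, impose the conditions of Lems.~\ref{lem:separate} and \ref{lem:data} on
$\chi=T_qv$, for all four $q$. These are at most $12\varrho<\dim\cV$ conditions, so some
unit vector $v$ satisfies them all. For each $q$,
\[
  |\langle W_qv,v\rangle|=|\langle WX,\chi\rangle-\langle WY,\chi\rangle|
  \le\|L\|\,2^{-\Psi+\cO(n)}+2^{-n^3+\cO(n^2)}.
\]
On the other hand, $v$ is negligible outside $[N]^2$ by Lem.~\ref{lem:tail}. Hence
$|\sum_q\langle W_qv,v\rangle|=|\langle LRv,v\rangle|\ge\frac14$, and the claim follows.
\end{proof}

\section{Limits of spectral inversion}\label{sec:limits}

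We now choose $p$. In degenerate cases we use the trivial bound $\|L\|\ge1/(4N)$, which
follows from $\|LR-\Id\|\le\frac12$ and $\|R\|\le2N$.

\begin{theorem}[Optimal spectral inverse]\label{thm:depth}
Uniformly for $0\le k\le n-3$,
\[
  \log\cA(k,0)=\tfrac12(n-k)^2+\cO(n\log n).
\]
The upper bound is attained by an exact left inverse.
\end{theorem}

\begin{proof}
For the upper bound, use Thm.~\ref{thm:upper} with $\theta_*=1/(5n^2)$. For the lower
bound, let $p:=n-k-\lceil4\log n\rceil$. If $p\ge1$ and $n$ is large,
Thm.~\ref{thm:lower}(a) gives $\log\cA(k,0)\ge p^2/2-\cO(n)$. Otherwise the trivial
bound suffices.
\end{proof}

The proof shows that a polynomial norm requires $n-k=\cO(\sqrt n)$, so the cells must
have side $N^{1-o(1)}$. Taking $k=n-3$ gives $\log\|R^\dagger\|\le\cO(n\log n)$. The
exponent $n^2/2$ at fixed depth is therefore caused by the structure of the weights,
and is not forced by the ADRT.

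\begin{theorem}[Weights of low displacement rank]\label{thm:rank}
For each $k\ge0$ there is $c_k>0$ such that, for $n$ sufficiently large in terms of $k$
and $1\le r\le N^2/n^4$,
\[
  c_k\,n\log(N^2/r)\le\log\cA(k,r)\le\tfrac12\,n\log(N^2/r)+\cO(n).
\]
\end{theorem}

\begin{proof}
For the upper bound, use Thm.~\ref{thm:upper} with $n$ in place of $k$ and
$\theta_*=\sqrt r/(5N)$. For the lower bound, let $\xi:=\log(N^2/r)\in[4\log n,2n]$ and
$p:=\lfloor\xi/10\rfloor$. For large $n$ we have $p\ge1$ and $m\le n/2$, so
\eqref{eq:param} holds. Since $n^3\le2^{3\xi/4}$,
\[
  \frac{\varrho}{n^3r}\ge c\,4^{-k}\,2^{\xi-\xi/5-3\xi/4}=c\,4^{-k}\,2^{\xi/20}\ge1.
\]
Thm.~\ref{thm:lower}(a) gives $\log\cA(k,r)\ge pn/(4g)-\cO(n)$. The last term is
absorbed because $\xi\ge4\log n$.
\end{proof}

In particular, merging a fixed number of levels by exact least squares, for which
$r=\cO(N)$, still leaves a norm of $N^{\Omega(\log N)}$. This is so whichever left
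inverses are used in each quadrant for the remaining levels.

\begin{corollary}[Low-rank modifications of SPIFE]\label{cor:repair}
If $\|LR-\Id\|\le\frac12$ and $\rank(L-\Lsp)\le r$, where $1\le r\le N^2$, then
\[
  \|L\|\ge N^{\,c\log(N^2/r)-C}.
\]
\end{corollary}

\begin{proof}
Take $k=1$, and $\xi,p$ as in the previous proof. If $\xi$ exceeds a large absolute
constant, then $n\ge\xi/2$ is large and $\varrho/r\ge c2^{4\xi/5}\ge1$. The weights of
$L$ differ by rank at most $r$ from those of $\Lsp$, so Thm.~\ref{thm:lower}(b) gives
$\log\|L\|\ge pn/(4g)-\cO(n)$. For bounded $\xi$ the trivial bound suffices.
\end{proof}

Changing a total of $r$ singular values in the factors of SPIFE changes their product by
rank at most $r$. So Cor.~\ref{cor:repair} covers the truncation or damping of any $r$
singular values, as well as corrections from a coarse space of dimension $r$.

\section{Conclusion}

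We have found the norm of SPIFE up to a constant factor, and the least possible exponent
for inverses with spectral weights up to $\cO(n\log n)$. At fixed depth, the exponent
$n^2$ can be lowered to $n^2/2$ by a faster algorithm, and this leading term is optimal.
Allowing the weights a displacement rank $r\le N^2/n^4$ lowers it only to order
$n\log(N^2/r)$.

An inverse of polynomial norm, if one exists, must therefore have a weight whose
displacement rank exceeds $N^2/n^4$ at each fixed depth, for all large $n$. Whether such
an inverse exists, and whether it can be applied in nearly linear time as conjectured by
Press \cite{Press}, is not settled here.

\end{document}
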